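# Faster Coordination in Nonsmooth Convex-Concave Games

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We count the rounds of coordination needed to approximate a normalized equilibrium when each of $n$ players knows only its own cost function. The Nikaidô-Isoda function is assumed convex-concave and $G$-Lipschitz on a commonly known product set of diameter $D$, which contains the convex feasible set. Nothing need be differentiable, and local computation is not counted.

For such data, the known dimension-free guarantee is $O((GD/\varepsilon)^2)$ rounds. We show that $O(n^{7/2}(GD/\varepsilon)^{3/2})$ rounds always suffice, with a few vectors exchanged per player and round.

If each cost is also concave and $G$-Lipschitz in the rivals' strategies, and total cost is convex, then $(n+1)GD/\varepsilon$ rounds suffice. For fixed $n$ and high dimension, this order is optimal among all randomized protocols with polynomially long messages.

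*Key words:* Noncooperative games, normalized equilibrium, joint constraints, Nikaidô-Isoda function, nonsmooth costs, partial regularization, communication rounds.

*Math. Subj. Classification:* 90C25, 91A10, 68Q11; *JEL Classification:* C63, C72.

## 1. INTRODUCTION

Players who share constraints and keep their costs private must communicate before they can reach equilibrium. Rosen (1965) introduced normalized equilibria for games with shared constraints. Flåm and Ruszczyński (2006) studied their decentralized computation when the Nikaidô-Isoda function [12] is convex-concave. They noted a dilemma: proximal point methods converge well but require the solution of whole games, while subgradient methods are easy to decentralize but slow. Their partial regularization methods lie between the two. They proved convergence for nonsmooth data, but gave no rate.

The problem addressed here is whether the dilemma is real. Can players who compute only with their own costs coordinate faster than the subgradient method when their interaction is nonsmooth?

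The benchmarks are as follows. Averaged subgradient play reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ rounds [6], [10]. In high dimension, this is also the optimal number of subgradient evaluations [11]. Cutting-plane methods need fewer rounds at high accuracy, but their bounds grow with the dimension [10].

The order $\varepsilon^{-1}$ is available when each player's gradient is Lipschitz in the rivals' strategies. Luo, Rodomanov and Stich (2026) obtain a bound proportional to that coupling constant, optimal among gradient-span methods. Latafat, Tatarenko and Bemporad (2026) obtain last-iterate rates for regularized best responses under shared constraints. The order $\varepsilon^{-1}$ is also available for sums of private nonsmooth *convex* functions [7]. The marginal cost operator of a game, however, is a sum of private pieces that are generally not monotone.

We show that convex-concavity can replace smoothness. Each player regularizes a minimax problem formed from its own cost, and so uses its knowledge of how the rivals affect it. Under the standing assumption of Section 2, and for a fixed number of players, we prove three results.

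- Every convex-concave game can be solved in $O(\varepsilon^{-3/2})$ rounds, in any dimension (Theorem 2).
- Socially convex games, the subclass treated in [6] and [10], need only $O(\varepsilon^{-1})$ rounds (Theorem 1).
- In high dimension, every protocol with polynomially long messages needs $\Omega(\varepsilon^{-1})$ rounds, already in that subclass (Theorem 3).

To our knowledge, the two upper bounds are the first dimension-free improvements on $\varepsilon^{-2}$ for these classes that need no smoothness of the interaction. The exact exponent for the full convex-concave class remains open. It lies between $1$ and $3/2$.

Section 2 derives the structure that we exploit. Section 3 states two algorithms, and Section 4 proves their rates. Section 5 gives the lower bound, and Section 6 lists examples.

## 2. PRELIMINARIES

There is a set $I$ of $n\ge2$ players. Player $i$ chooses $x_i$ from a compact convex subset $Z_i$ of a Euclidean space and incurs the cost $L_i(x)=L_i(x_i,x_{-i})$. The profile must belong to a nonempty closed convex set $X\subseteq Z:=\prod_i Z_i$. Put

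$$L(x,y):=\sum_{i\in I}\big[L_i(x)-L_i(y_i,x_{-i})\big],\qquad V(x):=\max_{y\in X}L(x,y).$$

On $X$, the *gap* $V$ is nonnegative and vanishes exactly at the normalized equilibria. Rosen's weights are absorbed in the costs.

Our **standing assumption** is that *$Z$ has diameter at most $D$, and that on $Z\times Z$ the function $L$ is convex in $x$, concave in $y$, and $G$-Lipschitz in each of them.* These properties are required on $Z$, not merely near $X$.

The data $Z,G,D$ are common knowledge. Only player $i$ knows $L_i$, and a coordinator knows $X$. In one *round*, the coordinator sends a message to each player and receives a reply. In our algorithms each message consists of at most two vectors from the space of profiles.

Call $K_i:Z\to\mathbb R$ a *saddle form* of $L_i$ if

- $L_i-K_i$ depends only on $x_{-i}$;
- $K_i$ is convex in $x_i$, concave in $x_{-i}$, and $G$-Lipschitz in each.

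Replacing costs by saddle forms leaves $L$ unchanged.

**Proposition 1.** (Private saddle forms) *Every $L_i$ has a saddle form, and player $i$ can select one without communication.*

**Proof.** Fix $a\in Z$ and set

$$K_i(y_i,x_{-i}):=-L\big((a_i,x_{-i}),(y_i,a_{-i})\big).$$

The only term on the right that involves $y_i$ is $L_i(y_i,x_{-i})$. The curvature and Lipschitz properties follow from the standing assumption. So saddle forms exist.

This formula uses the rivals' costs, but the definition of a saddle form does not. For example, player $i$ may take the pointwise infimum of all saddle forms with $K_i(a_i,\cdot)\ge0$. That infimum is again a saddle form. $\square$

Fix saddle forms from now on, and write

$$W(x):=\sum_i K_i(x),\qquad \Theta(x,y):=\sum_i\big[K_i(x_i,y_{-i})-K_i(y_i,x_{-i})\big].$$

The function $\Theta$ is convex in $x$ and satisfies $\Theta(x,y)=-\Theta(y,x)$. Direct substitution gives

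$$L(x,y)-L(y,x)=W(x)-W(y)+\Theta(x,y).\tag{1}$$

The game is *socially convex* if each $L_i$ is itself a saddle form and $\sum_iL_i$ is convex. In general, privately chosen saddle forms need not have a convex sum. The next condition guarantees one, and each player can check it alone.

**Proposition 2.** (Anchors) *Suppose each player has a strategy $a_i\in Z_i$ such that $L_i(x_i,\cdot)-L_i(a_i,\cdot)$ is concave for all $x_i$. Then, with $2G$ in place of $G$, these differences are saddle forms with a convex sum.*

**Proof.** The difference equals $L((a_i,x_{-i}),a)-L((a_i,x_{-i}),(x_i,a_{-i}))$. This gives convexity in $x_i$ and the Lipschitz bounds. The sum over $i$ is $L(x,a)$, which is convex. $\square$

Without a convex sum, we rely on the following inequality. It bounds the players' aggregate interaction by the curvature of their saddle forms, and it takes the place of a smoothness assumption.

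**Lemma 1.** (Curvature controls interaction) *For $x,x'\in Z$ and $h:=x'-x$, put*

$$J(x,x'):=4\big[\Theta(x,x+h/4)+\Theta(x',x'-h/4)\big].$$

*Then $J(x,x')\ge0$ and*

$$L(x,x')+L(x',x)\le(2n+16)\,J(x,x').$$

**Proof.** First suppose the $K_i$ are $C^2$ and that $x,x'$ lie in the relative interior of $Z$. On $[0,1]^2$ define

$$\ell(s,t):=\sum_iK_i(x_i+sh_i,\;x_{-i}+th_{-i}).$$

This function is convex in $s$ and concave in $t$. Moreover,

$$L(x+sh,x+th)=\ell(s,s)-\ell(t,s),\qquad \Theta(x+sh,x+th)=\ell(s,t)-\ell(t,s).$$

Put $\omega(s):=\ell(s,s)$ and $\Delta:=\omega(\tfrac14)+\omega(\tfrac34)-2\omega(\tfrac12)$. We estimate $\Delta$ from both sides.

*Lower estimate.* Interpolate $\ell$ bilinearly at the four corners:

$$\ell(s,t)=c_0+c_1s+c_2t+\mu st+e(s,t).$$

Then $\mu=L(x,x')+L(x',x)$. The remainder $e$ is convex-concave and vanishes at the corners. We have $J=J_1+J_2$, where

$$J_1:=4\big[e(0,\tfrac14)+e(1,\tfrac34)\big]\ge0,\qquad J_2:=-4\big[e(\tfrac14,0)+e(\tfrac34,1)\big]\ge0.$$

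A concave function on $[0,1]$ that vanishes at both ends is at most four times its value at $\frac14$. The same holds with $\frac34$. Hence

$$-J_2\le\min\{e(s,0),e(s,1)\}\le e(s,t)\le\max\{e(0,t),e(1,t)\}\le J_1.$$

It follows that $\Delta\ge\mu/8-2J$.

*Upper estimate.* Let $\xi=x+sh$, and let $H$ be the Hessian of $L(\cdot,\xi)$ at $\xi$. With derivatives of $\ell$ taken at $(s,s)$,

$$h^THh=\ell_{ss}+2\ell_{st},\qquad \sum_i h_i^TH_{ii}h_i=\ell_{ss}.$$

The second identity holds because, when only block $i$ moves away from $\xi$, all other players' terms in $L(\cdot,\xi)$ vanish. Since $H$ is positive semidefinite, $h^THh\le n\sum_ih_i^TH_{ii}h_i$.

Put $\psi(s):=\ell_s(s,s)-\ell_t(s,s)$. Then $\psi'=\ell_{ss}-\ell_{tt}\ge0$, and

$$\omega''=\ell_{ss}+2\ell_{st}+\ell_{tt}\le n\ell_{ss}+\ell_{tt}\le n\psi'.$$

Consequently,

$$\Delta=\int_{1/4}^{3/4}\omega''(s)\big(\tfrac14-|s-\tfrac12|\big)\,ds\le\frac n4\big[\psi(\tfrac34)-\psi(\tfrac14)\big].$$

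The convex function $r\mapsto\ell(r,s)-\ell(s,r)$ has value $0$ and derivative $\psi(s)$ at $r=s$. Therefore

$$\Theta(x,x+h/4)\ge-\tfrac14\psi(\tfrac14),\qquad \Theta(x',x'-h/4)\ge\tfrac14\psi(\tfrac34).$$

Thus $\Delta\le nJ/4$. Together, the two estimates give $\mu\le(2n+16)J$.

For nonsmooth data, work in the affine hull of $Z$ and convolve all the $K_i$ with one smooth probability kernel of small support. The smoothed functions are convex-concave. So is their Nikaidô-Isoda function, since it is an average of translates $L(x+\eta,y+\eta)$. Let the support shrink to zero, and then extend to boundary points by continuity. $\square$

## 3. MINIMAX REGULARIZATION METHODS

A regularized best response freezes the rivals at a forecast. With nonsmooth interaction, a small forecast error can change the player's marginal cost drastically. In our first method, the player protects itself against such errors. It lets a fictitious opponent move the rivals' strategies, at a charge that keeps them near the forecast. The linear part of that charge accumulates past discrepancies.

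**Algorithm 1** (*Minimax regularization*)

**Initialization:** Choose $x^0=x^{-1}\in X$. Set $\sigma:=G/D$, $\pi^0:=0$, and $q^{i,0}:=0$ for $i\in I$. For $k=1,\dots,T$, do the following.

**Forecast and price:** The coordinator computes

$$\hat x:=2x^{k-1}-x^{k-2},\qquad z^k:=P_X\big[\hat x+\pi^{k-1}/\sigma\big],\qquad \pi^k:=\pi^{k-1}+\sigma(\hat x-z^k),$$

where $P_X$ is the orthogonal projection. It announces $\hat x$ and $\pi^k$.

**Hedge:** Player $i$ finds the saddle point $(x_i^k,w^{i,k})\in Z_i\times Z_{-i}$ of

$$K_i(x_i,w)+\langle\pi_i^k,x_i\rangle+\frac{n\sigma}2\|x_i-x_i^{k-1}\|^2-\langle q^{i,k-1},w\rangle-\frac\sigma2\|w-\hat x_{-i}\|^2 .$$

It announces $x_i^k$ and privately sets $q^{i,k}:=q^{i,k-1}+\sigma(w^{i,k}-\hat x_{-i})$.

**Output:** $\bar z:=\frac1T\sum_{k=1}^Tz^k$. $\square$

The analysis of Algorithm 1 needs $W$ to be convex. The second method dispenses with that condition. It keeps the regularized response of [5] and uses the saddle forms to damp it.

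The motivation is easiest to see for smooth data. Let $F$ be the profile of marginal costs, and let $S$ be the sum of the players' saddle operators $(\nabla_iK_i,-\nabla_{-i}K_i)$. The method follows the flow

$$\tfrac{d}{dt}\big[\beta S(x)+\rho x\big]=-F(x).$$

The operator $S$ is a sum of private monotone operators, so an implicit step in $S$ can be decentralized. It need not be a gradient, but $S=2F-\nabla W$, and this identity makes the errors telescope.

**Algorithm 2** (*Partial regularization with minimax damping*)

**Initialization:** Put

$$m:=n+1,\quad \beta:=n+9,\quad \Lambda:=\sqrt2\,\beta G,\quad \rho:=\frac{m\Lambda}{D},\quad \sigma:=\frac{\rho}{2m},\quad A_k:=\frac{k(k+1)}2 .$$

Choose $x^0\in X$ and let $Q(x):=\frac\rho2\|x-x^0\|^2$. Player $i$ reports the vector with blocks $(p_i,-q_i)$. Here $p_i$ is a subgradient of $K_i$ in $x_i$ at $x^0$, and $q_i$ is a supergradient in $x_{-i}$, both of norm at most $G$. Let $g^0$ be $\beta$ times the sum of these vectors.

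At each stage $t=0,\dots,N-1$, set $\lambda^{j,0}:=0$ for $j\in I\cup\{0\}$. Then run the next three steps for $k=1,\dots,M$.

**Coordinate:** Compute

$$z^k:=\arg\min_{z\in X}\Big\{A_k\big[Q(z)-\langle g^t,z\rangle\big]+\sum_j\Big\langle k\lambda^{j,k-1}+\sum_{l<k}l\lambda^{j,l},\,z\Big\rangle\Big\},$$

and put $c^j:=z^k+\lambda^{j,k-1}/(\sigma k)$.

**Respond and hedge:** Each player computes its own block of

$$w^{0,k}:=\arg\min_{w\in Z}\Big\{\sum_iL_i(w_i,x_{-i}^t)+\frac{\sigma k}2\|w-c^0\|^2\Big\}.$$

Player $i$ also finds the saddle point $w^{i,k}\in Z_i\times Z_{-i}$ of

$$\beta K_i(w_i,w_{-i})+\frac{\sigma k}2\big(\|w_i-c^i_i\|^2-\|w_{-i}-c^i_{-i}\|^2\big).$$

**Update multipliers:** $\lambda^{j,k}:=\lambda^{j,k-1}+\sigma k(z^k-w^{j,k})$.

**End the stage:** Set

$$x^{t+1}:=\frac1{A_M}\sum_{k=1}^Mkz^k,\qquad g^{t+1}:=g^t-\frac1{A_M}\sum_{k=1}^Mk\lambda^{0,k}.$$

**Output:** $\bar x:=\frac1N\sum_{t=0}^{N-1}x^t$. $\square$

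Some **remarks** follow.

- Every local problem is strongly convex or strongly convex-concave, and it involves only one player's cost. We take these problems as solved exactly.
- We make no claim about the computational cost of selecting a saddle form. In a socially convex game no selection is needed.
- The extrapolation in Algorithm 1 is that of Chambolle and Pock [4]. The inner loop of Algorithm 2 is an accelerated primal-dual scheme, written in the optimistic form of [14].
- Damping by the derivative of an operator goes back to [1]. Lemma 1 plays the role that relative smoothness has in [3].

## 4. CONVERGENCE

**Theorem 1.** (Rate $1/T$) *Under the standing assumption, suppose the saddle forms have a convex sum $W$, as in a socially convex game. Then after $T$ rounds of Algorithm 1, $\bar z\in X$ and*

$$V(\bar z)\le\frac{(n+1)GD}{T}.$$

**Proof.** Fix $y\in X$ and write $\Delta x^k:=x^k-x^{k-1}$. The optimality conditions of player $i$ give

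$$K_i(x^k)-K_i(x_i^k,w^{i,k})\le\langle q^{i,k},x^k_{-i}-w^{i,k}\rangle,$$

$$K_i(x_i^k,w^{i,k})-K_i(y_i,w^{i,k})\le\langle\pi_i^k+n\sigma\Delta x_i^k,\,y_i-x_i^k\rangle .$$

The projection gives $\langle\pi^k,y-z^k\rangle\le0$.

Stack the variables as

$$q^k:=\big(-\pi^k,(q^{i,k})_i\big),\qquad w^k:=\big(z^k,(w^{i,k})_i\big),\qquad Ex:=\big(x,(x_{-i})_i\big).$$

Then $\|Ex\|^2=n\|x\|^2$. Adding the inequalities above yields

$$W(x^k)-\sum_iK_i(y_i,w^{i,k})\le\langle q^k,Ex^k-w^k\rangle+n\sigma\langle\Delta x^k,y-x^k\rangle.\tag{2}$$

With $\Delta q^k:=q^k-q^{k-1}$, the update rules say that

$$Ex^k-w^k=E(\Delta x^k-\Delta x^{k-1})-\Delta q^k/\sigma .$$

For any $\nu$, summation by parts and then Young's inequality give

$$\begin{aligned}\sum_{k=1}^T\langle q^k-\nu,Ex^k-w^k\rangle
&=\langle q^T-\nu,E\Delta x^T\rangle-\sum_k\langle\Delta q^k,E\Delta x^{k-1}\rangle\\
&\quad+\frac1{2\sigma}\Big(\|\nu\|^2-\|q^T-\nu\|^2-\sum_k\|\Delta q^k\|^2\Big)\\
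&\le\frac{\|\nu\|^2}{2\sigma}+\frac{n\sigma}2\sum_k\|\Delta x^k\|^2 .\end{aligned}$$

The last terms of (2) sum to at most $\frac{n\sigma}2\big(D^2-\sum_k\|\Delta x^k\|^2\big)$. So the squared increments cancel.

Let bars denote averages over $k$. Since $W$ and $-K_i(y_i,\cdot)$ are convex,

$$W(\bar x)-\sum_iK_i(y_i,\bar w^i)+\langle\nu,\bar w-E\bar x\rangle\le\frac1T\Big(\frac{\|\nu\|^2}{2\sigma}+\frac{n\sigma D^2}2\Big).$$

Choose each of the $n+1$ components of $\nu$ to have norm at most $G$, so that

$$\langle\nu,\bar w-E\bar x\rangle=G\|\bar z-\bar x\|+G\sum_i\|\bar w^i-\bar x_{-i}\|.$$

By the Lipschitz properties, the left side is then at least $L(\bar x,y)+G\|\bar z-\bar x\|\ge L(\bar z,y)$. The right side is at most $(n+\frac12)GD/T$. $\square$

For Algorithm 2, we first record what one stage achieves. Put

$$\widehat\Theta(x,y):=\beta\Theta(x,y)+Q(x)-Q(y),\qquad \delta:=\frac{m^2\Lambda^2}{\rho A_M}\le\frac{2m\Lambda D}{M^2}.$$

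**Lemma 2.** (Stage inequalities) *For all $y\in X$,*

$$\widehat\Theta(x^t,y)\le\langle g^t,x^t-y\rangle+\delta\qquad(0\le t\le N),\tag{3}$$

$$L(x^t,y)-L(x^t,x^{t+1})\le\langle g^t-g^{t+1},x^{t+1}-y\rangle+\delta\qquad(0\le t<N).\tag{4}$$

**Proof.** For $t=0$, inequality (3) follows from the choice of $g^0$. Now fix a stage $t$ and define

$$\Theta_0(w,y):=L(x^t,y)-L(x^t,w),\qquad \Theta_i(w,y):=\beta\big[K_i(w_i,y_{-i})-K_i(y_i,w_{-i})\big].$$

Each $\Theta_j$ is convex and $\Lambda$-Lipschitz in $w$, and it vanishes when $w=y$. Since $\lambda^{j,k}=\sigma k(c^j-w^{j,k})$, the optimality conditions of the local problems give

$$\Theta_j(w^{j,k},y^j)\le\langle\lambda^{j,k},w^{j,k}-y^j\rangle\qquad\text{for all }y^j\in Z.\tag{5}$$

Write

$$\varphi(z):=Q(z)-\langle g^t,z\rangle,\quad s^k:=\sum_j\lambda^{j,k},\quad f_k:=\varphi+\langle s^k,\cdot\rangle,\quad \Phi_k:=\sum_{l\le k}lf_l .$$

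The point $z^k$ minimizes the $\rho A_k$-strongly convex function $\Phi_k-k\langle s^k-s^{k-1},\cdot\rangle$ over $X$. As $k^2\le2A_k$, this implies

$$\min_X\Phi_k\ge\Phi_k(z^k)-\frac{\|s^k-s^{k-1}\|^2}\rho\ge\min_X\Phi_{k-1}+kf_k(z^k)-\frac{\|s^k-s^{k-1}\|^2}\rho .$$

Put $R:=\sum_{j,k}\|\lambda^{j,k}-\lambda^{j,k-1}\|^2$. Summing over $k$ gives, for $y\in X$,

$$\sum_kk\big[f_k(z^k)-f_k(y)\big]\le\frac m\rho R.\tag{6}$$

For arbitrary vectors $\nu^j$, the multiplier update and $1/(2\sigma)=m/\rho$ give

$$\sum_{j,k}k\langle\nu^j-\lambda^{j,k},z^k-w^{j,k}\rangle\le\frac m\rho\Big(\sum_j\|\nu^j\|^2-R\Big).\tag{7}$$

Add (6), (7), and the inequalities (5) multiplied by $k$. Divide by $A_M$ and use convexity. With bars denoting averages weighted by $k$,

$$\varphi(\bar z)-\varphi(y)+\sum_j\Big[\Theta_j(\bar w^j,y^j)+\langle\nu^j,\bar z-\bar w^j\rangle+\langle\bar\lambda^j,y^j-y\rangle\Big]\le\frac{m\sum_j\|\nu^j\|^2}{\rho A_M}.$$

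Take $\nu^j$ of norm $\Lambda$ in the direction of $\bar z-\bar w^j$. Since $\bar z=x^{t+1}$, we obtain

$$\varphi(x^{t+1})-\varphi(y)+\sum_j\Big[\Theta_j(x^{t+1},y^j)+\langle\bar\lambda^j,y^j-y\rangle\Big]\le\delta .$$

Recall that $\bar\lambda^0=g^t-g^{t+1}$. The choice $y^0=x^{t+1}$ and $y^i=y$ for $i\in I$ gives (3) at $t+1$. The choice $y=y^i=x^{t+1}$ for $i\in I$, with $y^0$ arbitrary, gives (4). $\square$

We can now prove the result for the full class.

**Theorem 2.** (All convex-concave games) *Under the standing assumption, and for any choice of saddle forms, Algorithm 2 uses $NM+1$ rounds and returns $\bar x\in X$ with*

$$V(\bar x)\le(n+1)(n+9)\,GD\Big[\frac6N+\frac{51(n+9)}{M^2}\Big].$$

*In particular, for $0<\varepsilon\le GD$, a gap of at most $\varepsilon$ is reached in $O\big(n^{7/2}(GD/\varepsilon)^{3/2}\big)$ rounds, whatever the dimension.*

**Proof.** Write $x,g$ for $x^t,g^t$, write $x',g'$ for their successors, and put $h:=x'-x$.

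Apply (3) at $x$ with $y=x+h/4$, and at $x'$ with $y=x'-h/4$. By convexity, the terms in $Q$ have a nonnegative sum. Hence

$$\beta J(x,x')\le\langle g'-g,h\rangle+8\delta .$$

Inequality (4) with $y=x$ gives $\langle g'-g,h\rangle\le L(x,x')+\delta$. Since $J\ge0$ and $2n+16\le2\beta-1$, Lemma 1 yields

$$\beta\big[L(x,x')+L(x',x)\big]\le(2\beta-1)\big[L(x,x')+9\delta\big].$$

Equivalently,

$$L(x,x')+\beta\big[L(x',x)-L(x,x')\big]\le9(2\beta-1)\delta.\tag{8}$$

Next put $\Omega:=Q-\beta W$. Apply (3) at $x$ with $y=x'$, and then use (1):

$$\langle g,h\rangle\le\widehat\Theta(x',x)+\delta=\beta\big[L(x',x)-L(x,x')\big]+\Omega(x')-\Omega(x)+\delta.\tag{9}$$

Fix $y\in X$ and define the potential

$$U_t:=\langle g^t,x^t-y\rangle-\Omega(x^t).$$

Inequality (4) can be written as

$$L(x,y)\le L(x,x')+\langle g,h\rangle+\langle g,x-y\rangle-\langle g',x'-y\rangle+\delta .$$

Inserting (9) and then (8), we get

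$$L(x^t,y)\le U_t-U_{t+1}+(18\beta-7)\delta.\tag{10}$$

It remains to bound $U_0-U_N$. By (3) at $t=N$,

$$U_0-U_N\le\langle g^0,x^0-y\rangle+\beta\big[W(x^0)-W(x^N)\big]+\beta\Theta(y,x^N)+Q(y)+\delta .$$

Each $\beta K_i$ is $\Lambda$-Lipschitz on $Z$, and $\|g^0\|\le n\Lambda$. So each of the first three terms is at most $n\Lambda D$. Also $Q(y)\le m\Lambda D/2$. Thus $U_0-U_N\le4m\Lambda D+\delta$.

Average (10) over $t$ and use the convexity of $L(\cdot,y)$:

$$L(\bar x,y)\le\frac{4m\Lambda D}N+18\beta\delta\le m\Lambda D\Big[\frac4N+\frac{36\beta}{M^2}\Big].$$

This gives the stated bound. Finally, take $N$ of order $n^2GD/\varepsilon$ and $M$ of order $n^{3/2}(GD/\varepsilon)^{1/2}$. $\square$

## 5. A LOWER BOUND

We now allow arbitrary messages, shared randomness and unlimited local computation. Only the number of bits per round is restricted. The hard instance adapts the alternating chain that Arjevani and Shamir [2] used for a structured class of distributed methods. Its links are hidden by pointer chasing [13].

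In that problem, two parties hold maps $f_1,f_2:\{1,\dots,B\}\to\{1,\dots,B\}$, one each. Set $p_0:=1$ and $p_j:=f_j(p_{j-1})$, where $f_j$ means $f_1$ for odd $j$ and $f_2$ for even $j$. We use the following consequence of Yehudayoff's theorem [15].

*A randomized protocol that computes the parity of $p_k$ with error at most $1/3$, using at most $k/2$ alternating messages, must exchange $\Omega(B/k)-O(k\log B)$ bits.*

**Theorem 3.** (The order $1/\varepsilon$ is necessary) *Let $\kappa:=GD/\varepsilon$ exceed a suitable absolute constant, and let $b\ge1$. There is a family of two-player socially convex games that satisfy the standing assumption, have $X=Z$, and have dimension $O(\kappa^3\log(\kappa b))$, with the following property. Any protocol that exchanges at most $b$ bits per round, and on every game of the family reaches $V\le\varepsilon$ with probability at least $2/3$, needs $\Omega(\kappa)$ rounds.*

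**Proof.** Put $k:=\lfloor\kappa/320\rfloor$ and $\zeta:=1/(80k)$. Choose unit vectors $r_1,\dots,r_B$ with $|\langle r_u,r_v\rangle|\le\zeta$ for $u\ne v$. By Hoeffding's inequality, normalized random sign vectors provide these in dimension $O(k^2\log B)$.

Let $Z_1$ be the product of $k$ unit balls in that space. For $\xi=(\xi_1,\dots,\xi_k)\in Z_1$, set $\xi_0:=r_1$ and

$$d_j(\xi):=\max\Big\{0,\ \max_v\big[\langle r_v,\xi_{j-1}\rangle-\langle r_{f_j(v)},\xi_j\rangle\big]\Big\},$$

$$C_1:=\Big(\sum_{j\text{ odd}}d_j^2\Big)^{1/2},\qquad C_2:=\Big(\sum_{j\text{ even}}d_j^2\Big)^{1/2}.$$

The function $C_i$ depends only on $f_i$. It is convex, and it is $\sqrt2$-Lipschitz because its terms involve disjoint pairs of blocks.

Put $C:=C_1+C_2$. At $\xi^*:=(r_{p_1},\dots,r_{p_k})$, every $d_j$ is at most $2\zeta$. Hence $C(\xi^*)\le1/(20\sqrt k)$. For any $\xi\in Z_1$, telescoping along the pointers gives

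$$1-\langle r_{p_k},\xi_k\rangle\le\sum_jd_j(\xi)\le\sqrt k\,C(\xi).\tag{11}$$

Let $Z_2$ be the ball of radius $\sqrt{2k}$ in the space of $\xi$. Define

$$C_2^*(x_2):=\max_{\xi\in Z_1}\big[\langle\xi,x_2\rangle/\sqrt k-C_2(\xi)\big],$$

$$L_1(x):=C_1(x_1)+\langle x_1,x_2\rangle/\sqrt k,\qquad L_2(x):=C_2^*(x_2)-\langle x_1,x_2\rangle/\sqrt k .$$

Player $i$ can form $L_i$ from $f_i$ alone. The game is socially convex, with constants $G_0=4$ and $D_0=4\sqrt k$. Put $\varepsilon_0:=1/(20\sqrt k)$. Then $G_0D_0/\varepsilon_0=320k\le\kappa$. After rescaling strategies and costs, it therefore suffices to treat accuracy $\varepsilon_0$.

The function $C_2$ has a subgradient of norm at most $\sqrt2$ at every point. So

$$\max_{y_2\in Z_2}\big[\langle x_1,y_2\rangle/\sqrt k-C_2^*(y_2)\big]=C_2(x_1).$$

Taking $y_1=\xi^*$ in the definition of $V$ now gives

$$V(x)\ge C(x_1)-C_1(\xi^*)+C_2^*(x_2)-\langle\xi^*,x_2\rangle/\sqrt k\ge C(x_1)-C(\xi^*).$$

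If $V(x)\le\varepsilon_0$, then (11) shows that the last block of $x_1$ has inner product at least $0.9$ with $r_{p_k}$. No other $r_v$ has this property, since $\|r_{p_k}+r_v\|\le\sqrt{2+2\zeta}<1.8$. Thus $x_1$ determines $p_k$.

The coordinator has no private data here, so the players can simulate it. A protocol with $T$ r. Indeed, the rounds thus yields a pointer-chasing protocol with at most $2T+1$ messages and $O(Tb)$ bits. Take $B$ to be a sufficiently large polynomial in $kb$. The quoted bound then forces $2T+1>k/2$. The dimension is $O(k^3\log B)$. $\square$

Algorithm 1 fits this model of communication. Scale so that $G=D=1$. One round is then a Lipschitz function of the preceding state, with a constant that depends only on $n$. For fixed $n$ and dimension $d$, rounding each message to $O(T+\log d)$ bits per coordinate therefore moves the output by at most $1/T$.

Theorem 3 permits messages of that length, and dummy players extend it to any $n\ge2$. Hence, for a fixed number of players, the dimension-free round complexity of socially convex games is $\Theta(GD/\varepsilon)$.

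## 6. EXAMPLES

Strategy sets are compact throughout, and all data are Lipschitz.

**Example 1:** (*Standard models*) Convex-concave zero-sum games, games with affine or bilinear interaction and convex total cost, and Cournot oligopolies with affine demand are socially convex. Separable games become so once the terms that depend only on rivals are dropped. Theorem 1 thus covers Examples 1–6 of [5], under any convex coupling constraint. $\square$

**Example 2:** (*Proportional allocation*) Firms place bids $x_{ir}\ge0$ on divisible resources $r$ of value $v_r\ge0$. For some $\eta>0$ and convex functions $c_i$, let

$$L_i(x)=c_i(x_i)-\sum_r\frac{v_rx_{ir}}{\eta+\sum_jx_{jr}} .$$

This game is socially convex; compare [6]. As the reserve bid $\eta$ shrinks, $G$ grows like $\eta^{-1}$, while the Lipschitz constant of the coupling gradient grows like $\eta^{-2}$. With the other data fixed, the subgradient bound is $O(\eta^{-2}\varepsilon^{-2})$ rounds, and bounds based on smooth coupling are $O(\eta^{-2}\varepsilon^{-1})$. Theorem 1 gives $O(\eta^{-1}\varepsilon^{-1})$. $\square$

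**Example 3:** (*A concealed zero-sum game*) Let $f$ be convex-concave, fix a profile $a$, and set

$$L_1(x)=f(x_1,x_2)-f(a_1,x_2),\qquad L_2(x)=f(x_1,a_2)-f(x_1,x_2).$$

This game has the same Nikaidô-Isoda function as the zero-sum game $f$. In general, however, neither player can recover $f$, and neither cost is concave in the rival's strategy. Theorem 2 still gives $O(\varepsilon^{-3/2})$ rounds. Whether $O(\varepsilon^{-1})$ rounds suffice for all such games is left open. $\square$
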